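# Sharp Detection Rates for Testing High Dimensional Covariance Matrices by Sparse Leading Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changes in gene co-expression between cases and controls can be detected through the sparse leading eigenvalue of the difference of two sample covariance matrices. Zhu, Lei, Devlin and Roeder proved that the resulting permutation test, sLED, is powerful for sub-gaussian data once the $R$-sparse signal exceeds a multiple of $R\sqrt{\log p/n}$. We find the exact rate for its semidefinite version: a signal of order $\min\{R\sqrt{\log(e+p/R^2)},\sqrt p\}/\sqrt n$ is sufficient, and it is necessary for this test. We then construct tighter relaxations, of size $p^{O(t)}$, for which the requirement drops to $\min\{R\sqrt{\log(e+tp/R^2)/t},\sqrt p\}/\sqrt n$. At $t=R$ this is the minimax rate, and for every $t$ it matches a lower bound for sums of functions of $t$ genes. The power guarantees hold in finite samples for all sub-gaussian populations, with no balance or dimensionality assumption.

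**Keywords:** permutation test, covariance matrix, sparse principal component analysis, semidefinite programming, sub-gaussian comparison.

## 1. Introduction

A disease may alter the way genes vary together while barely moving their mean expression. When the change is confined to a moderate group of genes and is small for each pair, it is poorly captured by tests based on the Frobenius norm (Li and Chen, 2012) or on the largest entry (Cai, Liu and Xia, 2013). Motivated by schizophrenia data, Zhu, Lei, Devlin and Roeder (2017) introduced the sparse-Leading-Eigenvalue-Driven (sLED) test for this situation. With $p$ genes, sparsity $R$ and about $n$ sub-gaussian samples per group, their main theorem guarantees power at signal strength $R\sqrt{\log p/n}$. As they note, the largest-entry test already succeeds at that level, so the theorem does not determine what sLED can detect.

For general sub-gaussian data, the analysis of tractable sparse eigenvalue methods has remained at this scale. See Vu et al. (2013), Wang, Berthet and Samworth (2016) and, recently, Iakovidis and Pensia (2026). Two elementary refinements are available. The operator norm gives $\sqrt{p/n}$, and a scan over $t$-sparse vectors gains a factor $\sqrt t$ in time $p^{O(t)}$ (cf. Koiran and Zouzias, 2014; Ding et al., 2024).

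More is known for one sparse spike in white Gaussian noise. Covariance thresholding replaces $\log p$ by $\log(p/R^2)$ (Krauthgamer, Nadler and Vilenchik, 2015; Deshpande and Montanari, 2016). In this model d'Orsi et al. (2020) obtain $R\sqrt{\log(2+p/R^2+p/n)/n}$ for the basic semidefinite relaxation, and $R\sqrt{\log p/(tn)}$ for a sum-of-squares relaxation of size $p^{O(t)}$. Novikov (2023) combines the two gains. For $n\gtrsim p$ and $t\ll R$, his search algorithm recovers the spike at strength $R\sqrt{\log(2+tp/R^2)/(tn)}$. These results rely on independent noise coordinates and a rank-one signal, and neither is available when two co-expression networks are compared.

In this paper we attain the last rate in the two-sample problem, for arbitrary sub-gaussian populations and an arbitrary differential matrix. The case $t=1$ is attained by the original semidefinite sLED, and we prove that this test can do no better. Larger $t$ is handled by a new convex relaxation. Its value on pure noise improves on the sum-of-squares bound above even for white Gaussian data.

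Section 2 describes the tests and states the results, and Section 3 discusses what remains open. The paper is theoretical, and the proofs are collected in the Supplement.

## 2. Methods

### 2.1. Background

We observe two independent i.i.d. samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ in $\mathbb R^p$, with mean zero and covariance matrices $\Sigma_1$ and $\Sigma_2$. Write $D=\Sigma_2-\Sigma_1$. We test $H_0:D=0$. For $R\in\{1,\dots,p\}$, the signal is measured by
$$\theta_R(D)=\max\{|v^TDv|:\ \|v\|_2=1,\ \|v\|_0\le R\}.$$
In the notation of Zhu et al. (2017), this is $\max\{\lambda_1^R(D),\lambda_1^R(-D)\}$.

**Notation.** For a matrix $A$, $\|A\|_q$ is the entrywise $L_q$ norm, $\|A\|_{op}$ is the operator norm, and $A\circ A$ is the entrywise square. We write $\|A\|_{(s)}$ for the largest operator norm of an $s\times s$ submatrix, not necessarily principal. Moment norms of random variables are written $\|\cdot\|_{L^q}$. Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may change. Put $n_0=\min(n,m)$ and
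$$\psi(s)=s\log(ep/s),\qquad 1\le s\le p.$$
This function increases from $\log(ep)$ to $p$. Finally, let
$$\mathcal F_R=\{H\succeq0:\ \operatorname{tr}H\le1,\ \|H\|_1\le R\}.$$
For $\mathcal H\subseteq\mathcal F_R$ and any $A\in\mathbb R^{p\times p}$, define $\|A\|_{\mathcal H}=\sup_{H\in\mathcal H}|\operatorname{tr}(AH)|$. This seminorm is invariant under transposition, and
$$\|A\|_{\mathcal H}\le\min\{\|A\|_{op},\,R\|A\|_\infty\}.\tag{2.1}$$

### 2.2. The sLED test with a general feasible set

Given $\mathcal H$, the test statistic is
$$T=\|\hat D\|_{\mathcal H},\qquad \hat D=\frac1m\sum_{l=1}^mY_lY_l^T-\frac1n\sum_{k=1}^nX_kX_k^T.$$
Let $\hat D^*$ and $T^*$ be the same quantities after a uniform random permutation of the $n+m$ observations. From $B$ independent permutations compute
$$\hat p=\frac{1+\#\{b:T^{*(b)}\ge T\}}{B+1},\qquad \Psi_\alpha=I\{\hat p\le\alpha\}.$$
This test has level $\alpha$ when the two populations have the same law. The $p$-value of Zhu et al. (2017) is slightly smaller, so our power guarantees also apply to it.

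### 2.3. Relaxations of the sparse eigenvalue

Zhu et al. (2017) consider three feasible sets:
$$\begin{aligned}
\mathcal H_0&=\{vv^T:\|v\|_2=1,\ \|v\|_0\le R\},\\
\mathcal H_{pmd}&=\{vv^T:\|v\|_2\le1,\ \|v\|_1\le\sqrt R\},\\
\mathcal H_{fps}&=\{H\in\mathcal F_R:\operatorname{tr}H=1\}.
\end{aligned}$$
They correspond to exhaustive search, constrained penalized matrix decomposition (PMD), and Fantope projection and selection (FPS). The first two are nonconvex, and statements about them refer to the global optimum.

**The level-$t$ relaxation.** Fix an integer $1\le t\le R$ and let $\mathcal A=\{0,\pm\sqrt Re_1,\dots,\pm\sqrt Re_p\}$. Consider exchangeable random vectors $\xi_1,\dots,\xi_{3t+2}$ with values in $\mathcal A$ such that:

- **(E1)** for every $z\in\mathcal A^{3t}$, the matrix $\big[\mathbb P(\xi_1=a,\ \xi_2=b,\ (\xi_3,\dots,\xi_{3t+2})=z)\big]_{a,b\in\mathcal A}$ is positive semidefinite;
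- **(E2)** $\mathbb E|\xi_1^T\xi_2|\le1$.

Let $\mathcal E_{R,t}$ be the set of all matrices $\mathbb E\,\xi_1\xi_2^T$ obtained in this way. In terms of the joint probability mass function, all the constraints are linear or semidefinite. Optimization over $\mathcal E_{R,t}$ is therefore a semidefinite program with $(2p+1)^{3t+2}$ variables. The construction is a Sherali–Adams type lift with semidefinite constraints, applied to the random vectors of Maurey's empirical method. We have
$$\mathcal H_0\subseteq\mathcal H_{pmd}\subseteq\mathcal E_{R,t}\subseteq\mathcal F_R.\tag{2.2}$$
For the middle inclusion, let the $\xi_k$ be i.i.d., equal to $\operatorname{sign}(v_i)\sqrt Re_i$ with probability $|v_i|/\sqrt R$ and to $0$ otherwise. Then (E1) holds, $\mathbb E\xi_1=v$, and $\mathbb E|\xi_1^T\xi_2|=\|v\|_2^2$. The last inclusion follows from (E1), (E2) and $\|\xi_k\|_1\le\sqrt R$.

To each feasible set we attach an *effective sparsity*
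$$s=\begin{cases}\min(p,R^2),&\mathcal H=\mathcal H_{fps},\\ \min(p,\lceil R^2/t\rceil),&\mathcal H=\mathcal E_{R,t},\\ R,&\mathcal H=\mathcal H_0\text{ or }\mathcal H_{pmd}.\end{cases}\tag{2.3}$$

### 2.4. Consistency

The only distributional assumption is the tail condition of Zhu et al. (2017).

- **(A)** (Sub-gaussian tail) Every observation $Z$ satisfies $\mathbb Ee^{u^TZ}\le e^{\nu^2\|u\|_2^2/2}$ for all $u\in\mathbb R^p$, where $\nu>0$.

For $\delta\in(0,1)$, write
$$\epsilon=\sqrt{\frac{\psi(s)+\log(1/\delta)}{n_0}}.$$

**Theorem 1 (Power).** *There is a universal constant $C$ with the following property. Let $\mathcal H$ and $s$ be as in (2.3), let $n,m,p$ be arbitrary, and assume (A). If*
$$\theta_R(D)\ge C\nu^2\epsilon,\tag{2.4}$$
*then $\mathbb P(T^*\ge T)\le\delta$. Moreover, for $\alpha\in(0,1)$ and $B\ge2/\alpha$,*
$$\mathbb P(\Psi_\alpha=1)\ge1-2\delta/\alpha.$$

Since $\psi(s)\ge\log(ep)$, the choice $\delta=1/p$ costs only a constant and makes the power tend to one as $p\to\infty$. The required signals compare as follows, in units of $n_0^{-1/2}$.

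| Statistic | Zhu et al. (2017) | Theorem 1 |
|---|---|---|
| FPS | $R\sqrt{\log p}$ | $\min\{R\sqrt{\log(e+p/R^2)},\sqrt p\}$ |
| Level $t$ | not considered | $\min\{R\sqrt{\log(e+tp/R^2)/t},\sqrt p\}$ |
| PMD | $R\sqrt{\log p}$ | $\sqrt{R\log(ep/R)}$ |
| Exhaustive | $\sqrt{R\log p}$ | $\sqrt{R\log(ep/R)}$ |

The earlier results also assume $m\asymp n$ and $(\log p)^3=O(n)$. For exhaustive search they assume $R=o(p)$ and $R^5(\log p)^3=O(n)$. The rates in the last two rows are familiar from one-sample sparse PCA (Vu and Lei, 2012; Berthet and Rigollet, 2013), and our main contribution is the first two rows.

Theorem 1 rests on two results. Theorem 2 bounds the noise in the observed and permuted matrices. Theorem 3, which is used to prove Theorem 2, compares the level-$t$ relaxation with exhaustive search at sparsity $R^2/t$.

**Theorem 2 (Observed and permuted differential matrices).** *Let $\mathcal H$ and $s$ be as in (2.3). Assume (A) and $\epsilon\le1$. For a universal constant $C_0$, with probability at least $1-\delta$,*
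$$\|\hat D-D\|_{\mathcal H}\le C_0\nu^2\epsilon\qquad\text{and}\qquad\|\hat D^*\|_{\mathcal H}\le C_0\nu^2\epsilon.$$

**Theorem 3 (Level-$t$ statistic).** *Let $t\le R$ and $R^2/t\le s\le p$ be positive integers. For every $W\in\mathbb R^{p\times p}$,*
$$\|W\|_{\mathcal E_{R,t}}\le4\|W\|_{(s)}+4\sqrt{\frac Rt\,\|W\circ W\|_{\mathcal F_R}}.$$

**Remark 1.** The elementary refinements mentioned in Section 1 together give $\min\{R\sqrt{\log p/t},\sqrt p\}$. Theorem 1 improves on this by an unbounded factor whenever $R^2/t$ is both $p^{1-o(1)}$ and $o(p)$. At $R^2/t=p/\log p$ the factor is of order $\sqrt{\log p/\log\log p}$.

**Remark 2.** Theorem 2 also locates the genes involved. Suppose that the leading eigenvector $v$ of $D$ is $R$-sparse and that $g=\lambda_1(D)-\max\{\lambda_2(D),0\}>0$. If $\hat H$ maximizes $\operatorname{tr}(\hat DH)$ over $\mathcal H$, then
$$g(1-v^T\hat Hv)\le\operatorname{tr}\big(D(vv^T-\hat H)\big)\le2\|\hat D-D\|_{\mathcal H}.$$
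On the event of Theorem 2, this gives $\|\hat H-vv^T\|_2^2\le2(1-v^T\hat Hv)\le4C_0\nu^2\epsilon/g$.

### 2.5. Optimality

For the original FPS test, the function $\psi(s)$ in (2.4) cannot be replaced by any function of $(R,p)$ of smaller order.

**Theorem 4 (Sharpness for FPS).** *For every $\beta\in(0,1)$ there are $c>0$ and $p_0$, depending only on $\beta$, such that the following holds. Let $p\ge p_0$, $R\in\{1,\dots,p\}$, $\mathcal H=\mathcal H_{fps}$ and $s=\min(p,R^2)$. For all large $n=m$ there are populations satisfying (A) with $\nu=1$ and $\theta_R(D)=c\sqrt{\psi(s)/n}$ such that, for all $\alpha$ and $B$,*
$$\limsup_{n\to\infty}\mathbb P(\Psi_\alpha=1)\le\alpha+\beta.$$

We next examine the dependence on $t$. Assume without loss of generality that $m\le n$. Under $\mathbb P_0$, both populations are $N(0,I)$. Under $\mathbb P_1$, the second is $N(0,I+\theta vv^T)$, where $v$ is drawn uniformly from the vectors with $R$ nonzero entries equal to $\pm R^{-1/2}$. Thus $\theta_R(D)=\theta$.

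Call a statistic *$t$-local* if it is a sum of functions in $L^2(\mathbb P_0)$, each depending on the data of at most $t$ genes. These are the functions of low coordinate degree of Hopkins (2018) and Kunisky (2025).

**Theorem 5 (Local statistics).** *Let $1\le t\le R$ and $s=\min(p,\lceil R^2/t\rceil)$. There is a universal $C$ such that, if $0<\eta\le1/C$ and $\theta^2\le\eta\min\{1,\psi(s)/m\}$, then every $t$-local statistic $f$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|^2\le C\eta\operatorname{Var}_0(f).$$
*When $t=R$, this holds for every $f\in L^2(\mathbb P_0)$, and in particular for every test.*

**Remark 3.** The case $t=R$ is the known minimax lower bound (Berthet and Rigollet, 2013; Cai, Ma and Wu, 2015). Related bounds for low-degree polynomials appear in d'Orsi et al. (2020) and Ding et al. (2024). For $t<R$, Theorem 5 is only evidence that the rate is the right one. It is not a lower bound on running time, and we do not claim that the level-$t$ statistic is local.

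### 2.6. Choosing $R$ and $t$

The level $t$ is set by the computing budget, and $R$ need not be known. Let $p\ge2$, and let $T_R$ and $s_R$ be the statistic and effective sparsity for $\mathcal E_{R,\min(t,R)}$. Use the statistic $\max_RT_R/\sqrt{\psi(s_R)}$, with the maximum over those $R$ for which $3\psi(s_R)\le n_0$.

Apply Theorem 2 with $\delta=p^{-2}$ to each such $R$. With probability at least $1-1/p$, all normalized noise terms are at most $C_0\nu^2\sqrt{3/n_0}$. The proof of Theorem 1 then gives power at least $1-2/(\alpha p)$ as soon as $\theta_R(D)\ge C\nu^2\sqrt{\psi(s_R)/n_0}$ for some $R$.

## 3. Conclusion and discussion

We have determined the detection rate of sLED with the Fantope relaxation over the sub-gaussian class. We have also given a family of convex statistics that leads from this rate to the minimax rate. Up to constants, the level-$t$ test at sparsity $R$ enjoys the guarantee of exhaustive search at sparsity $R^2/t$, whatever the dependence among the genes.

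Two questions remain. The level-$t$ programs are large, and a faster way to reach their guarantee would be needed in applications. We also do not know whether an exact converse like Theorem 4 holds at every level.

# Supplemental Materials

## S1. Proofs of the upper bounds

Assumption (A) gives $0\preceq\Sigma_i\preceq\nu^2I$, so $\theta_R(D)\le\|D\|_{op}\le\nu^2$. The lemmas used below are in Section S3.

**Proof of Theorem 1.** Take $C=\max(1,3C_0)$. Then (2.4) forces $\epsilon\le1$, so Theorem 2 applies. Each feasible set contains $\mathcal H_0$. Hence, on the event of Theorem 2,
$$T\ge\theta_R(D)-\|\hat D-D\|_{\mathcal H}\ge2C_0\nu^2\epsilon>T^*.$$
If $\Psi_\alpha=0$, then $\#\{b:T^{*(b)}\ge T\}>\alpha(B+1)-1\ge\alpha B/2$. This count has mean at most $B\delta$, and Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Let $k\in\{n,m\}$, so that $k\ge\psi(s)+\log(1/\delta)$. Let $G,G'$ be independent $p\times k$ standard Gaussian matrices and $W=GG'^T/\sqrt k$. We first show that
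$$\mathbb E\|W\|_{\mathcal H}\le C\sqrt{\psi(s)}.\tag{S1}$$
If $s=p$, this follows from (2.1) and Lemma 4(i). If $s<p$ and $\mathcal H=\mathcal H_{fps}$, then $s=R^2$ and it follows from Lemma 4(ii). If $s<p$ and $\mathcal H=\mathcal E_{R,t}$, then $R^2/t\le s\le R^2$. Theorem 3, Lemma 4 and Jensen's inequality give
$$\mathbb E\|W\|_{\mathcal H}\le C\sqrt{\psi(s)}+C\sqrt{(R^2/t)\log(ep/s)}\le C\sqrt{\psi(s)}.$$
By (2.2), the case $t=R$ covers $\mathcal H_0$ and $\mathcal H_{pmd}$.

Put $q=2+\log(1/\delta)\le2k$. Let $Z_1,\dots,Z_k$ be independent vectors satisfying (A), not necessarily identically distributed. Lemmas 2 and 3, together with (S1) and $\log p\le\psi(s)$, show that
$$\Big\|\frac1k\sum_{j=1}^k(Z_jZ_j^T-\mathbb EZ_jZ_j^T)\Big\|_{\mathcal H}\tag{S2}$$
has $L^q$ norm at most $C\nu^2\big(\sqrt{\psi(s)/k}+\sqrt{q/k}+q/k\big)\le C\nu^2\epsilon$. By Markov's inequality, (S2) exceeds $eC\nu^2\epsilon$ with probability at most $e^{-q}\le\delta/7$.

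Applying this to the two samples bounds $\|\hat D-D\|_{\mathcal H}$. Applying it to the two permuted samples, conditionally on the permutation $\pi$, bounds $\|\hat D^*-\mathbb E[\hat D^*\mid\pi]\|_{\mathcal H}$.

It remains to bound the conditional mean. Let $J$ be the number of $Y$'s that $\pi$ places in the first group. Then $\mathbb EJ=nm/(n+m)$ and
$$\mathbb E[\hat D^*\mid\pi]=\Big(\frac{m-J}m-\frac Jn\Big)D=-\Big(\frac1n+\frac1m\Big)(J-\mathbb EJ)D.$$
The law of $J$ is hypergeometric and symmetric in $(n,m)$. Hoeffding's inequality for sampling without replacement gives $\mathbb P(|J-\mathbb EJ|>\sqrt{n_0q})\le2e^{-2q}\le\delta/7$. Outside this event, $\|\mathbb E[\hat D^*\mid\pi]\|_{\mathcal H}\le2\nu^2\sqrt{q/n_0}\le C\nu^2\epsilon$. A union bound over the five events finishes the proof. ∎

**Proof of Theorem 3.** We use a few sampled coordinates to select a submatrix, an idea of Alon, Krivelevich and Sudakov (1998) that Novikov (2023) applied to a planted spike. Here the selection is made inside the relaxation, and in two rounds, so no spike is needed.

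Let $H=\mathbb E\xi_1\xi_2^T\in\mathcal E_{R,t}$, and write $x=\xi_1$ and $y=\xi_2$. Split the other $3t$ vectors into three blocks of length $t$, with averages $u,u',u''$. Each average has at most $t\le s$ nonzero entries. By (E2), its squared Euclidean norm has mean at most $R/t+1\le2R/t$.

Let $P$ be the coordinate projection onto the $s$ entries of $Wu$ that are largest in absolute value, with ties broken by index. Let $Q$ be the corresponding projection for $W^TPu'$. Write $P^c=I-P$ and $Q^c=I-Q$. Since an unselected entry is no larger than any selected one,
$$\|P^cWu\|_\infty\le\frac{\|W\|_{(s)}\|u\|_2}{\sqrt s},\qquad\|Q^cW^TPu'\|_\infty\le\frac{\|W\|_{(s)}\|u'\|_2}{\sqrt s}.\tag{S3}$$
Decompose
$$\operatorname{tr}(WH)=\mathbb E\,x^TPWQy+\mathbb E\,x^TP^cWy+\mathbb E\,x^TPWQ^cy=:\Delta_1+\Delta_2+\Delta_3.$$

(i) *The term $\Delta_1$.* Given the three blocks, $P$ and $Q$ are fixed, and the conditional mean of $xy^T$ is positive semidefinite by (E1). Hence $|\Delta_1|\le\|W\|_{(s)}\,\mathbb Ex^Ty\le\|W\|_{(s)}$.

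(ii) *The term $\Delta_2$.* The projection $P$ depends only on the first block. By exchangeability we may replace $y$ by any member of the third block, and hence by $u''$:
$$\Delta_2=\mathbb E\,x^TP^cWu+\mathbb E\,x^TP^cW(u''-u).$$
By (S3) and $\|x\|_1\le\sqrt R$, the first term has absolute value at most $\|W\|_{(s)}\sqrt{2R^2/(ts)}\le\sqrt2\|W\|_{(s)}$. Because $P^cx\in\{0,x\}$, the second has absolute value at most $\mathbb E|x^TW(u''-u)|$.

Pair the members of the first and third blocks, so that $x^TW(u''-u)$ is an average of $t$ differences. Swapping one pair preserves the joint law, changes the sign of one difference, and fixes the others. The differences are therefore orthogonal in $L^2$. With $\tau^2=\mathbb E(x^TWy)^2$, we get $\mathbb E(x^TW(u''-u))^2\le4\tau^2/t$. Thus
$$|\Delta_2|\le\sqrt2\|W\|_{(s)}+2\tau/\sqrt t.$$

(iii) *The term $\Delta_3$.* The pair $(P,Q)$ depends only on the first two blocks, so we may replace $x$ by $u''$:
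$$\Delta_3=\mathbb E\,u'^TPWQ^cy+\mathbb E\,(u''-u')^TPWQ^cy.$$
By (S3), the first term has absolute value at most $\sqrt2\|W\|_{(s)}$. The second has absolute value at most $\mathbb E|(u''-u')^TPWy|$. Swaps between the second and third blocks leave $P$ and $y$ unchanged, and $P\xi_k\in\{0,\xi_k\}$. The argument of (ii) therefore bounds this expectation by $2\tau/\sqrt t$.

Finally, let $|x|$ and $|y|$ denote entrywise absolute values, and let $\bar H=\mathbb E|x||y|^T$. This matrix is positive semidefinite by (E1), has trace $\mathbb E|x^Ty|\le1$, and has $\|\bar H\|_1\le R$. So $\bar H\in\mathcal F_R$. Since $x,y\in\mathcal A$,
$$\tau^2=R\operatorname{tr}\big((W\circ W)\bar H\big)\le R\|W\circ W\|_{\mathcal F_R}.$$
Add the three bounds and use $1+2\sqrt2\le4$. ∎

## S2. Proofs of the lower bounds

**Proof of Theorem 4.** We construct an alternative under which the FPS optimum ignores the signal entirely.

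Let $r=\min(R,\lfloor p/2\rfloor)\ge R/3$ and $d=p-r\ge p/2$. Let $v$ be the unit vector with equal entries on the last $r$ coordinates, and put $\theta=c\sqrt{\psi(s)/n}$. With probability $1/2$, an observation equals $(g,0)$ with $g\sim N(0,I_d)$. Otherwise it equals $0$ in the first population, and $\pm\sqrt{2\theta}\,v$ with a fair sign in the second. Then $D=\theta vv^T$, and (A) holds with $\nu=1$ once $2\theta\le1$.

The matrix $\hat D$ is block diagonal. Call its $d\times d$ block $W_n$. The other block is $\hat\theta vv^T$ with $0\le\hat\theta\le2\theta$, where we now view $v$ in $\mathbb R^r$. For a symmetric $d\times d$ matrix $W$, let $F(W)$ be the maximum of $\operatorname{tr}(WH)$ over the FPS set in dimension $d$.

*Step 1: the noise block has a large value.* By the central limit theorem, $\sqrt nW_n$ converges in law to a symmetric Gaussian matrix $W$. Its entries above the diagonal are i.i.d. $N(0,1)$, and $W_{ii}=\sqrt2h_i+h_0/\sqrt2$ for further independent standard normals $h_0,\dots,h_d$. We claim that, for some $c_1=c_1(\beta)>0$ and all $p\ge p_0(\beta)$, with probability at least $1-\beta$,
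$$\max_iW_{ii}>c_1\sqrt{\log(ep)},\qquad\min_iW_{ii}<0,\qquad F(W)>c_1\sqrt{\psi(s)}.\tag{S4}$$
For small $c_1$, the first two events have probability tending to one as $p\to\infty$. When $R=1$, the first implies the third.

For $R\ge2$ and $p\ge4$, put $\rho=\sqrt s\in[2,R]$ and choose $\lambda$ with $\mathbb P(|N(0,1)|>\lambda)=\rho/(2\sqrt p)$. Then $\lambda\rho$ is at least a universal multiple of $\sqrt{\psi(s)}$. Let $A$ have zero diagonal and off-diagonal entries $A_{ij}=\operatorname{sign}(W_{ij})I\{|W_{ij}|>\lambda\}$. For large $p$, with probability at least $1-\beta/2$,
$$\|A\|_1\ge\frac{\rho d^2}{4\sqrt p},\qquad|\operatorname{tr}W|\le C_\beta d,\qquad\|A\|_{op}\le C_\beta\sqrt p.$$
The first two bounds follow from Chebyshev's inequality. The third follows from Markov's inequality and Lemma 1(d), applied to the upper triangle of $A$.

Set $M=\max\{\|A\|_{op},\ \|A\|_1/(d(\rho-1))\}$. The matrix $(I+A/M)/d$ is positive semidefinite, has trace one, and has $L_1$ norm at most $\rho$. It is therefore feasible, and
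$$F(W)\ge\frac{\operatorname{tr}W}d+\lambda\min\Big\{\frac{\|A\|_1}{d\|A\|_{op}},\ \rho-1\Big\}\ge c_\beta\sqrt{\psi(s)}-C_\beta.$$
Since $\psi(s)\ge\log(ep)$, this proves (S4) for $p\ge p_0$.

Take $c=c_1/12$. The conditions (S4) define an open set, and $\psi(s)\le R^2\log(ep)$. By the portmanteau theorem, the event
$$F(W_n)\ge6\hat\theta,\qquad\max_i(W_n)_{ii}\ge6\hat\theta/R,\qquad\min_i(W_n)_{ii}<0\tag{S5}$$
has probability at least $1-\beta-o(1)$.

*Step 2: on (S5), $T$ equals the FPS statistic of $W_n$.* Let $H\in\mathcal H_{fps}$ have diagonal blocks $H_1$ and $H_2$. Put $a=\operatorname{tr}H_2$, $h=\|H_2\|_1\ge a$ and $b=\min\{a,(h-a)/R\}$. Then
$$v^TH_2v\le\min(a,h/r)\le3(b+a/R)\le6b+3(a-b)/R.$$
Let $H^\circ$ attain $F(W_n)$, and let $j$ index the largest diagonal entry of $W_n$. The positive semidefinite matrix
$$H'=H_1+bH^\circ+(a-b)e_je_j^T$$
has trace one, and $\|H'\|_1\le\|H_1\|_1+bR+a\le\|H_1\|_1+h\le R$. By (S5), $\operatorname{tr}(W_nH')\ge\operatorname{tr}(\hat DH)$.

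In the other direction, choose $i$ with $(W_n)_{ii}<0$. Then $H''=H_1+ae_ie_i^T$ is feasible and $\operatorname{tr}(W_nH'')\le\operatorname{tr}(\hat DH)$. So $T$ is at most the statistic of $W_n$. The reverse inequality holds for any matrix and its leading block, by padding with zeros.

*Step 3: conclusion.* By the last observation, each $T^{*(b)}$ is at least the statistic of its leading $d\times d$ block. On (S5), $\hat p$ is therefore at least the $p$-value computed from the first $d$ coordinates alone. These coordinates have the same law in both populations, so that $p$-value is at most $\alpha$ with probability at most $\alpha$. ∎

**Proof of Theorem 5.** Put $\mu=\theta/R$ and $\ell=\log(ep/s)$, and assume $\eta\le1/8$. Let $S$ be the support of $v$, and let $y_i\in\mathbb R^m$ hold the values of gene $i$ in the second sample. Let $g,g'$ be independent $N(0,I_m)$ vectors, put $\zeta=g^Tg'$, and define
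$$h_g(y)=e^{-\mu\|g\|_2^2/2}\cosh(\sqrt\mu\,g^Ty)-1.$$
For fixed $g,g'$ we have $\mathbb E_0h_g(y_i)=0$ and $\mathbb E_0h_g(y_i)h_{g'}(y_i)=\cosh(\mu\zeta)-1$.

Under $\mathbb P_1$, $Y_l$ is a standard Gaussian vector shifted by $\sqrt\theta g_lv$. Averaging over the signs of $v$, the likelihood ratio is
$$L=\mathbb E_{S,g}\prod_{i\in S}(1+h_g(y_i))=\sum_{|A|\le R}L_A,\qquad L_A=\mathbb P(A\subseteq S)\,\mathbb E_g\prod_{i\in A}h_g(y_i).$$
Integrating out any one gene of $A$ annihilates $L_A$. Hence the $L_A$ are mutually orthogonal, and those with $|A|>t$ are orthogonal to every $t$-local statistic. By the Cauchy–Schwarz inequality, both claims follow once we show that $\sum_{1\le|A|\le t}\mathbb E_0L_A^2\le C\eta$.

For $|A|=j$,
$$\mathbb E_0L_A^2\le(R/p)^{2j}\,\mathbb E(\cosh(\mu\zeta)-1)^j.$$
We use $\cosh x-1\le x^2e^{|x|}$. Bernstein's inequality gives $(\mathbb E\zeta^{4j})^{1/2}\le(Cj(m+j))^j$. Since $4j^2\mu^2\le4\theta^2\le1/2$,
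$$\mathbb Ee^{2j\mu|\zeta|}\le2(1-4j^2\mu^2)^{-m/2}\le2e^{4mj^2\mu^2}.$$
The Cauchy–Schwarz inequality and $\binom pj\le(ep/j)^j$ now yield
$$\sum_{|A|=j}\mathbb E_0L_A^2\le\Big[\frac{C\theta^2(m+j)}p\exp\Big(\frac{2m\theta^2j}{R^2}\Big)\Big]^j.$$
For $j\le t$ we have $j\le s\le2R^2/t$. Thus $\theta^2(m+j)\le2\eta s\ell$ and $m\theta^2j/R^2\le2\eta\ell$. As $s/p=e^{1-\ell}$, the bracket is at most $C\eta\ell e^{-\ell/2}\le C\eta$. Summing the geometric series completes the proof. ∎

## S3. Lemmas

We first state the known results that we use, apart from Bernstein's inequality and Gaussian concentration.

**Lemma 1 (Known results).** *Let $g,\tilde g$ be independent standard Gaussian vectors.*

*(a) (van Handel, 2025, Theorem 1.1, building on Liu, 2025.) There is a universal $\kappa$ with the following property. If $Z$ is centered and $\mathbb P(|u^TZ|>z)\le2e^{-z^2/2}$ for all unit $u$ and $z\ge0$, then $\mathbb Ef(Z)\le\mathbb Ef(\kappa g)$ for every convex $f$.*

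*(b) (Hua, Song and Tudose, 2026, Proposition 3.3.) Suppose $Z$ is centered and finitely supported, and $\mathbb Ef(Z)\le\mathbb Ef(g/2)$ for every convex $f$. Then $Z$ and $g$ can be coupled so that $\mathbb E[g\mid Z]=Z$ and each conditional law of $g$ given $Z$ has a smooth, positive, log-concave density with respect to the standard Gaussian measure.*

*(c) (Brascamp and Lieb, 1976.) A law with such a density has covariance matrix $\preceq I$.*

*(d) (Latała, 2005.) If $A$ has independent centered entries, then*
$$\mathbb E\|A\|_{op}\le C\Big[\max_i\Big(\sum_j\mathbb EA_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EA_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EA_{ij}^4\Big)^{1/4}\Big].$$

*(e) (Maurey and Pisier; see Pisier, 1986.) If $\Phi$ is a locally Lipschitz map into a finite-dimensional normed space, with polynomially bounded derivative, then $\mathbb E\|\Phi(g)-\mathbb E\Phi(g)\|\le\frac\pi2\,\mathbb E\|\Phi'(g)\tilde g\|$.*

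*(f) (Tropp, 2012, Theorem 1.3.) If $A_1,\dots,A_k$ are independent centered symmetric $p\times p$ matrices with $\|A_j\|_{op}\le1$, then $\mathbb P(\|\sum_jA_j\|_{op}\ge z)\le2pe^{-z^2/(8k)}$.*

In the remaining lemmas, $G$ and $G'$ are independent $p\times k$ standard Gaussian matrices, $\mathcal H\subseteq\mathcal F_R$, and $q\ge2$.

The next lemma reduces sub-gaussian data to white Gaussian data. Sub-gaussian comparison was earlier used to transfer semidefinite certificates, for moment bounds, by Diakonikolas et al. (2025). Part (a) of Lemma 1 does not suffice here, because the norm of a *centered* sample covariance matrix is not a convex function of the data.

**Lemma 2 (Reduction to Gaussian data).** *If $Z_1,\dots,Z_k$ are independent and satisfy (A), then*
$$\Big\|\,\big\|\textstyle\sum_j(Z_jZ_j^T-\mathbb EZ_jZ_j^T)\big\|_{\mathcal H}\Big\|_{L^q}\le C\nu^2\Big(\big\|\,\|GG^T-kI\|_{\mathcal H}\big\|_{L^q}+\sqrt{k(q+\log p)}\Big).$$

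*Proof.* Take conditional expectations of $Z_j$ along increasing finite $\sigma$-fields that generate $\sigma(Z_j)$. These satisfy (A) by Jensen's inequality, and they converge to $Z_j$ almost surely and in $L^2$. By Fatou's lemma we may therefore assume that each $Z_j$ is finitely supported. By scaling, we may assume that $\nu=1/(2\kappa)$.

Lemma 1(a)–(c) gives independent pairs $(Z_j,g_j)$ such that $g_j\sim N(0,I)$, $\mathbb E[g_j\mid Z_j]=Z_j$, and $V_j=\operatorname{Cov}(g_j\mid Z_j)$ satisfies $0\preceq V_j\preceq I$. Take the $g_j$ as the columns of $G$. Since $Z_jZ_j^T=\mathbb E[g_jg_j^T\mid Z_j]-V_j$,
$$\sum_j(Z_jZ_j^T-\mathbb EZ_jZ_j^T)=\mathbb E\big[GG^T-kI\mid Z_1,\dots,Z_k\big]-\sum_j(V_j-\mathbb EV_j).$$
Apply Jensen's inequality to the first term. Apply (2.1) and Lemma 1(f) to the second. ∎

**Lemma 3 (Decoupling and moments).**
$$\big\|\,\|GG^T-kI\|_{\mathcal H}\big\|_{L^q}\le C\big(\mathbb E\|GG'^T\|_{\mathcal H}+\sqrt{kq}+q\big).$$

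*Proof.* Let $f=\|GG'^T\|_{\mathcal H}$. The matrices $U=(G+G')/\sqrt2$ and $V=(G-G')/\sqrt2$ are independent and standard Gaussian, and $GG^T-G'G'^T=UV^T+VU^T$. By Jensen's inequality over $G'$, the left side of the lemma is at most $2\|f\|_{L^q}$.

Put $\Lambda(G)=\sup_{H\in\mathcal H}\|HG\|_2$. Since $H^2\preceq H$, we have $\Lambda(G)^2\le k+\|GG^T-kI\|_{\mathcal H}$. Hence $\|\Lambda(G)\|_{L^q}\le(k+2\|f\|_{L^q})^{1/2}$.

Given $G'$, the function $f$ is $\Lambda(G')$-Lipschitz in $G$. Likewise, $\mathbb E[f\mid G']$ is $\mathbb E\Lambda(G)$-Lipschitz in $G'$. Two applications of Gaussian concentration give
$$\|f\|_{L^q}\le\mathbb Ef+C\sqrt{q\,(k+2\|f\|_{L^q})}.$$
Solving for the finite quantity $\|f\|_{L^q}$ proves the lemma. ∎

**Lemma 4 (Gaussian noise).** *Let $s\in\{1,\dots,p\}$, $\ell=\log(ep/s)$, $k\ge s\ell$ and $W=GG'^T/\sqrt k$.*

*(i) $\mathbb E\|W\|_{(s)}\le C\sqrt{s\ell}$.*

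*(ii) If $s\le R^2$, then $\mathbb E\|W\|_{\mathcal F_R}\le CR\sqrt\ell$ and $\mathbb E\|W\circ W\|_{\mathcal F_R}\le CR\ell$.*

*Proof.* For unit vectors $x,y$, Bernstein's inequality gives
$$\mathbb P(|x^TWy|>z)\le2\exp\{-c\min(z^2,z\sqrt k)\}.\tag{S6}$$

(i) Take a $1/4$-net of the unit sphere on each support of size $s$. The nets contain at most $(9ep/s)^s\le e^{4s\ell}$ points in all, and $\|W\|_{(s)}$ is at most twice the maximum of $|x^TWy|$ over pairs of these points. By (S6), its mean is at most $C(\sqrt{s\ell}+s\ell/\sqrt k)\le C\sqrt{s\ell}$.

(ii) We separate small and large entries, as in Deshpande and Montanari (2016) and d'Orsi et al. (2020). Let $\lambda=K\sqrt\ell$ with $K\ge1$, and let $a$ be the matrix with entries $a_{ij}=(|W_{ij}|-\lambda)_+$. For $z\ge\lambda$ we have $\min(z^2,z\sqrt k)\ge z\sqrt\ell$. So (S6) gives $\mathbb P(a_{ij}>z)\le2e^{-cK\ell-cz}$ for $z\ge0$. Fix a universal $K$ large enough that
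$$\mathbb E(a_{ij}^2+a_{ij}^4)\le Ce^{-20\ell}.\tag{S7}$$

Let $\varphi_1(z)=\operatorname{sign}(z)(|z|-2\lambda)_+$ and $\varphi_2(z)=(z^2-4\lambda^2)_+$, applied to matrices entrywise. Then $\|W-\varphi_1(W)\|_\infty\le2\lambda$ and $\|W\circ W-\varphi_2(W)\|_\infty\le4\lambda^2$. By (2.1), it suffices to prove
$$\mathbb E\|\varphi(W)\|_{\mathcal F_R}\le CR,\qquad\varphi\in\{\varphi_1,\varphi_2\}.\tag{S8}$$
Since $\lambda\ge1$, both functions satisfy $|\varphi'(z)|\le4(|z|-\lambda)_+$ almost everywhere, and hence $|\varphi(z)|\le2(|z|-\lambda)_+^2$.

If $e^\ell\ge p^{1/10}$, then (S7) gives $\mathbb E\|\varphi(W)\|_\infty\le Cp^2e^{-20\ell}\le C$, and (S8) follows from (2.1). Assume from now on that $e^\ell<p^{1/10}$, so that $s>p^{9/10}$.

Given $G'$, the rows of $W$ are i.i.d. $N(0,\Gamma)$ with $\Gamma=G'G'^T/k$. Put $\gamma=\|\Gamma\|_{op}$. Since $k\ge s$ and $k\ge\log(ep)$, the standard bounds for Gaussian matrices and chi-square variables give
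$$\mathbb E\gamma\le C(1+p/k)\le Ce^\ell,\qquad\mathbb E\max_j\Gamma_{jj}\le C.$$
The matrix $M=\mathbb E[\varphi(W)\mid G']$ satisfies $|M_{ij}|\le2\Gamma_{jj}$, so $\mathbb E\|M\|_{\mathcal F_R}\le CR$. It remains to show that $\mathbb E\|\varphi(W)-M\|_{op}\le CR$.

Let $\tilde W=\tilde GG'^T/\sqrt k$, with $\tilde G$ an independent copy of $G$. Lemma 1(e), applied conditionally on $G'$, gives
$$\mathbb E\|\varphi(W)-M\|_{op}\le\tfrac\pi2\,\mathbb E\|\varphi'(W)\circ\tilde W\|_{op}.$$
Now condition on $(G,G')$ and add to $\tilde W$ an independent matrix with i.i.d. $N(0,\gamma I-\Gamma)$ rows. By Jensen's inequality this does not decrease the right side, and the sum has i.i.d. $N(0,\gamma)$ entries. Let $\rho$ and $\rho'$ be the largest Euclidean norms of a row and of a column of $a$. Lemma 1(d) yields
$$\mathbb E\|\varphi(W)-M\|_{op}\le C\,\mathbb E\big[\sqrt\gamma\,(\rho+\rho'+\|a\|_4)\big].\tag{S9}$$

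Given $G'$, the row norms of $a$ are identically distributed, and each is a $\sqrt\gamma$-Lipschitz function of a row of $G$. Gaussian concentration and (S7) give
$$\mathbb E\rho^2\le2\sum_j\mathbb Ea_{1j}^2+C\log(ep)\,\mathbb E\gamma\le C\big(pe^{-20\ell}+e^\ell\log(ep)\big).$$
The same bound holds for $\rho'$, because $W^T$ has the same law as $W$. Also $\mathbb E\|a\|_4^2\le Cpe^{-10\ell}$ by (S7). By the Cauchy–Schwarz inequality, the right side of (S9) is at most
$$C\big(\sqrt{pe^{-9\ell}}+e^\ell\sqrt{\log(ep)}\big)\le C\sqrt s\le CR,$$
where we used $pe^{-\ell}\le s$, $e^\ell<p^{1/10}$ and $s>p^{9/10}$. This proves (S8). ∎
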